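# The Optimal Amount of Optimism: Unimprovable Algorithms for High-Dimensional Linear Regression Overfit Like Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-X degrees of freedom measures the complexity of a predictor by the number of features that least squares would need in order to be equally optimistic. We show that this reference model describes all algorithms that cannot be improved. We work in a well-specified linear model with Gaussian noise of variance $\sigma^2$, a bounded signal, and dimension proportional to sample size. The features have a known distribution, obtained by linearly transforming i.i.d. entries with four moments. Given *any* algorithm that returns a linear predictor, and a fixed tolerance, we construct a wrapper that uses a constant number of extra samples and polynomially many calls to the algorithm. At every signal, up to the tolerance, its output has the training error, prediction error and degrees of freedom of a least squares fit. In particular, training error times prediction error is $\sigma^4$. The wrapper beats the original algorithm by an explicit margin, which is positive whenever that algorithm violates this identity in the limit. It follows that fixed-X and random-X degrees of freedom agree up to $o(n)$ for every algorithm that the wrapper cannot improve, including the Bayes estimator of any prior on bounded signals. When the Bayes error has a deterministic limit, below that of least squares, we obtain the exact tradeoff between training and prediction error. This shows that the margin is sharp.

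## 1 Introduction

A fitted model usually does better on its training data than on new data. The gap is called optimism, and it underlies the classical notion of degrees of freedom (Efron, 1986). Patil, Du and Tibshirani (2024) extended this notion to prediction at new covariates. They assign $d$ random-X degrees of freedom to a predictor whose optimism equals that of least squares on $d$ Gaussian features. The definition applies to arbitrary algorithms, including interpolators.

Their work raises two questions. First, least squares enters as a unit of measurement. Does it have any deeper relation to a good predictor, which may be nonlinear in the responses and overparameterized? Second, they compare methods empirically by accuracy and complexity, and ask which ones are Pareto optimal. What is the frontier over *all* algorithms?

We answer both questions for linear predictors in a linear model with Gaussian noise, a known feature distribution built from independent entries, and $p/n\to\gamma$. Least squares on $un$ features has limiting training error $\sigma^2(1-u)$ and prediction error $\sigma^2/(1-u)$. The reference models therefore lie on the curve
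$$
\text{training error}\times\text{prediction error}=\sigma^4. \tag{1}
$$
We prove that any algorithm off this curve can be improved, at all bounded signals simultaneously, by one that lies on it up to a small tolerance. We assume no convexity, stability or smoothness of the algorithm, and no structure in the signal.

### 1.1 Summary and outline

The results below hold under Assumption 1, stated with other preliminaries in Section 2.

**Improving an arbitrary algorithm.** Section 3 gives the main result, Theorem 1. A wrapper with black-box access to an algorithm moves it onto the curve (1), and reduces its prediction error by an explicit amount. For a fixed tolerance, it needs $O(1)$ extra samples and polynomially many calls.

**Optimal algorithms and the Pareto frontier.** Section 4 deduces that unimprovable algorithms have asymptotically equal fixed-X and random-X degrees of freedom. It also computes the tradeoff between training and prediction error, and shows that the extra samples can be dispensed with if computation is unrestricted.

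**Case studies.** Section 5 treats interpolators, convex regularized least squares, and Bayes estimators. The proofs are in the appendices.

### 1.2 Related work

**Optimism and degrees of freedom.** Relations among training error, prediction error and degrees of freedom are known for least squares (Leeb, 2008) and for convex regularized estimators (Bellec, 2023; Patil, Du and Tibshirani, 2024). Those relations come from the form of the estimator. Ours comes from its optimality.

**The cost of fitting too much or too little.** Muthukumar et al. (2020) and Ghosh and Belkin (2023) bound from below the prediction error of any linear predictor with small training error. Their bounds apply even to an oracle that knows the signal, and their proportional limits correspond to the case $u=0$ of our margin. Cheng, Duchi and Kuditipudi (2022) compute the cost of large training error for isotropic features, assuming either a Gaussian prior or an estimator linear in the responses. We use the same Lagrangian duality as these works. Cheng and Barber (2026) allow general smooth priors and fixed designs. They bound the Bayes training error on both sides, sharply for extreme noise levels, and leave the intermediate regime open. For our random designs we obtain exact limits at every noise level. Our main theorem needs no prior.

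**Bayes estimation and message passing.** For i.i.d. priors and Gaussian designs, identity (1) for the posterior mean is known, in the form of a relation between two minimum mean squared errors (Reeves and Pfister, 2019; Barbier et al., 2020). For fixed points of Bayes approximate message passing, it follows from state evolution (Bayati and Montanari, 2011). That algorithm is optimal among first-order methods (Celentano, Montanari and Wu, 2020; Montanari and Wu, 2022). We restrict neither the signal to a product distribution nor the algorithm to a class.

**Proof techniques.** The wrapper uses an energy increment argument, as in weak regularity and multicalibration (Frieze and Kannan, 1999; Trevisan, Tulsiani and Vadhan, 2009; Hébert-Johnson et al., 2018). Patil et al. (2022) combine validation and residual refitting to improve generic predictors, with the different aim of making risk monotone. We also borrow leave-one-out calculations (El Karoui et al., 2013), variance bounds from stability (Bousquet and Elisseeff, 2002), and exchangeable pairs (Stein, 1986). The new ingredient is a list of directions, computable from any black box and of length independent of $n$, such that failure to improve along them forces (1).

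## 2 Preliminaries

### 2.1 Data model

**Assumption 1.** The data $D=(X,y)$ consist of $n$ i.i.d. samples $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, where $p/n\to\gamma\in(0,\infty)$.

1. The features are $x_i=\Sigma^{1/2}z_i$, where $\Sigma$ is any positive definite matrix. The entries of $z_i$ are i.i.d. from a fixed law $\nu$ with mean zero, variance one and finite fourth moment.
2. The responses are $y_i=x_i^\top\beta+\varepsilon_i$, where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$, and $\beta^\top\Sigma\beta\le M^2$. The constants $\sigma,M>0$ are fixed.
3. Algorithms may use $\Sigma$ and $M$, and may draw from $\nu$.

Replacing $x_i$ by $z_i$ and each coefficient vector $b$ by $\Sigma^{1/2}b$ changes none of the errors below. We therefore take $\Sigma=I$. An *algorithm* is a measurable map from $D$ and an independent random seed to $\mathbb R^p$. We use the same letter for an algorithm and its output.

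### 2.2 Errors and degrees of freedom

For $b\in\mathbb R^p$, the training error and random-X prediction error are
$$
\mathrm{err}_T(b)=\|y-Xb\|^2/n,\qquad \mathrm{err}_R(b)=\sigma^2+\|b-\beta\|^2 .
$$
Let $\omega_n$ be the inverse of $d\mapsto d/n+d/(n-d-1)$ on $[0,n-1)$. The function $\omega_n/n$ is $\frac12$-Lipschitz, and converges uniformly to the inverse $\omega$ of $u\mapsto u+u/(1-u)$. We use the realized degrees of freedom
$$
\mathrm{df}_F(b)=\frac{\varepsilon^\top X(b-\beta)}{\sigma^2},\qquad
\mathrm{df}_R(b)=\omega_n\!\left(\frac{(\mathrm{err}_R(b)-\mathrm{err}_T(b))_+}{\sigma^2}\right).
$$
The expectation of the first, given $X$, is the classical fixed-X degrees of freedom. Replacing the optimism in the second by its expectation gives the emergent random-X degrees of freedom of Patil, Du and Tibshirani (2024). Deterministic limits carry over to the averaged quantities whenever the two errors are uniformly integrable.

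### 2.3 The price of changing the training error

Let $\hat\Sigma=X^\top X/n$ have largest eigenvalue $\lambda_{\max}$, and put $Q_s=(\hat\Sigma+sI)^{-1}$. We use two standard facts (Bai and Silverstein, 2010, Chapters 3 and 5). In probability,
$$
\lambda_{\max}\to\lambda_+:=(1+\sqrt\gamma)^2,\qquad \frac{\operatorname{tr}Q_s}{n}\to g(s):=\gamma\int\frac{d\mathrm{MP}_\gamma(\lambda)}{\lambda+s}\quad(s>0),
$$
where $\mathrm{MP}_\gamma$ is the Marchenko–Pastur law. The function $g$ is analytic off $[-\lambda_+,0]$, vanishes at infinity, and satisfies
$$
s=\frac{\gamma}{g}-\frac1{1+g}. \tag{2}
$$
It is positive for $s>0$, and lies in $(-\sqrt\gamma/(1+\sqrt\gamma),0)$ for $s<-\lambda_+$.

For a vector $b$ with residual $r=y-Xb$, define
$$
F_s(b)=\frac sn\, r^\top(XX^\top/n+sI)^{-1}r .
$$
This is the value of $\Delta\mapsto\mathrm{err}_T(b+\Delta)+s\|\Delta\|^2$ at its stationary point $\Delta=Q_sX^\top r/n$. That point is a minimum if $s>0$ and a maximum if $s<-\lambda_{\max}$. In both cases,
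$$
\|a-b\|^2\ge\frac{F_s(b)-\mathrm{err}_T(a)}{s}\qquad\text{for every }a\in\mathbb R^p. \tag{3}
$$

Let $U=\{u\in[0,1):u\le\gamma\}$. Let $\Lambda_\eta$ be the set of real numbers at distance at least $\eta$ from $[-\lambda_+,0]$. For $u\in U$ and $t\ge0$, define
$$
\varphi_s(u)=\frac{\sigma^2(1-u)}{1+(1-u/\gamma)g(s)},\qquad
\Gamma_\eta(t;u)=\sup_{s\in\Lambda_\eta}\frac{\varphi_s(u)-t}{s},\qquad
\Gamma(t;u)=\sup_{\eta>0}\Gamma_\eta(t;u).
$$
Letting $s\to\pm\infty$ shows that $\Gamma_\eta\ge0$, with strict inequality if $t\ne\sigma^2(1-u)$. If $t=\sigma^2(1-u)$, then $\Gamma(t;u)=0$, because $g(s)$ has the sign of $s$.

## 3 Improving an arbitrary algorithm

### 3.1 Matching least squares

Random-X degrees of freedom matches one number, the optimism, to a reference model. The next definition asks for a single reference model to account for several quantities at once.

**Definition 1.** Put $u(b)=\min\{\gamma,\,1-\sigma^2/\mathrm{err}_R(b)\}$. We call $b$ *$\eta$-matched* if $\lambda_{\max}<\lambda_++\eta$ and, with $u=u(b)$, each of the following is at most $\eta$:
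$$
\Big|\mathrm{err}_R(b)-\frac{\sigma^2}{1-u}\Big|,\qquad |\mathrm{err}_T(b)-\sigma^2(1-u)|,
$$
$$
\Big|\frac{\mathrm{df}_F(b)}n-u\Big|,\qquad \Big|\frac{\mathrm{df}_R(b)}n-u\Big|,\qquad \sup_{s\in\Lambda_\eta}|F_s(b)-\varphi_s(u)|.
$$
A sequence of algorithms is *asymptotically matched* if, for every $\eta>0$, its output is $\eta$-matched with probability tending to one.

The level $u(b)$ is random and need not converge.

### 3.2 Main result

**Theorem 1.** Under Assumption 1, fix $\eta\in(0,1)$. There are constants $K,n_0$ and a randomized wrapper with the following property. Let $n\ge n_0$, let $A$ be any algorithm, and let $\|\beta\|\le M$. The wrapper uses $D$, at most $K$ further samples, and at most $n^K$ calls to $A$, random draws and real arithmetic operations. With probability at least $1-\eta$, its output $B$ satisfies:

1. $B$ is $\eta$-matched;
2. $\mathrm{err}_R(A)-\mathrm{err}_R(B)\ge(1-\eta)\|A-B\|^2-\eta$;
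3. $\|A-B\|^2\ge\Gamma_\eta(\mathrm{err}_T(A);u(B))-\eta$.

Moreover, $\mathbb E\,\mathrm{err}_R(B)\le\mathbb E\,\mathrm{err}_R(A)+\eta$. The wrapper and the constants do not depend on $A$ or $\beta$.

Both training errors refer to the original $n$ samples. Improving an algorithm at one given signal is trivial. The theorem provides one procedure that gains the stated margin at every signal in the ball. When the errors of $A$ converge, the gain can be expressed through their limits alone.

**Corollary 1.** Under Assumption 1, suppose that $\mathrm{err}_T(A)\to t$ and $\mathrm{err}_R(A)\to R$ in probability, with $t,R$ finite. Define
$$
R^*(t,R)=\max\Big\{\frac{\sigma^2}{1-u}:\ u\in U,\ \ \frac{\sigma^2}{1-u}+\Gamma(t;u)\le R\Big\}.
$$
For every $\delta>0$, the wrapper with small enough $\eta$ satisfies $\mathrm{err}_R(B)\le R^*(t,R)+\delta$ with probability at least $1-\delta$, for all large $n$. If $tR\ne\sigma^4$, then $R^*(t,R)<R$.

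Thus too little overfitting is costly, as is too much. The proofs are in Appendices A.2 and A.3.

### 3.3 Test directions

A *rule* is a measurable map $B=B(D,\zeta)$ with $\|B\|\le M$. The auxiliary input $\zeta$ is independent of $D$, and may contain labeled samples as well as random seeds.

Draw one more sample $(x_0,y_0)$. Let $D^i$ be $D$ with sample $i$ replaced by it, and put
$$
B^i=B(D^i,\zeta),\qquad r=y-XB,\qquad e_i=y_i-x_i^\top B^i .
$$
So $r$ holds the training residuals and $e$ the held-out residuals. Write $[\cdot]_\ell$ for entrywise clipping to $[-\ell,\ell]$, and draw an index $\iota$ uniformly from $\{1,\dots,n\}$. For an integer $L\ge1$, let $\mathcal T_L(B)$ be the span of the following vectors.

- **(T1)** $B$ and $B^\iota$.
- **(T2)** The standard basis vector at the first index $j$ that maximizes $|(X^\top y/n-B)_j|$.
- **(T3)** $X^\top r$, $X^\top e$, and $X^\top[r]_\ell$ for $\ell=1,\dots,L$.
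- **(T4)** $Q_sX^\top r$ and $X^\top f_s$ for $s=1,\dots,L$, where $(f_s)_i=x_i^\top Q_s(B^i-B)$.
- **(T5)** The vectors $v_{\ell,\alpha}$ defined next, for $\ell=1,\dots,L$ and $\alpha=1,\frac12,\dots,\frac1L$.

Given $(x,t)\in\mathbb R^p\times\mathbb R$, replace sample $\iota$ by $(x,\,x^\top B^\iota+t)$ and rerun the rule with the same $\zeta$. Let $\psi_\ell(x,t)$ be the resulting training residual at that sample, clipped to $[-\ell,\ell]$. In particular, $\psi_\ell(x_\iota,e_\iota)=[r_\iota]_\ell$.

Choose a set $J$ of coordinates by including each independently with probability $\alpha$. Form $x^{(1)},\dots,x^{(p)}$ from $x_\iota$ by independently redrawing the coordinates in $J$ from $\nu$. Set
$$
v_{\ell,\alpha}=\frac1p\sum_{m=1}^p\psi_\ell(x^{(m)},e_\iota)\,x^{(m)}_J ,
$$
where $x_J$ is $x$ with its coordinates outside $J$ set to zero.

The spaces $\mathcal T_L(B)$ increase with $L$ and have dimension at most $9L^2$. Let $\Pi_L$ be the orthogonal projection onto $\mathcal T_L(B)$.

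**Proposition 1.** Under Assumption 1, consider rules $B$ and signals $\beta$ along any sequence $n\to\infty$. If $\mathbb E\|\Pi_L(\beta-B)\|^2\to0$ for every fixed $L$, then $B$ is asymptotically matched.

The proof is in Appendix A.1, and its idea is as follows. Test (T1) forces stability, since an unstable rule is improved by averaging. Test (T3) forces $r$ to estimate the noise at least as well as any multiple of $e$. Test (T5) shows that $r$ cannot do better: a rule that separates the noise in $e_i$ from the estimation error reveals a direction correlated with that error. Together these give
$$
r\approx\frac{\sigma^2}{\mathrm{err}_R(B)}\,e,
$$
and taking squared norms yields (1). Test (T2) handles non-Gaussian features, and (T4) determines $F_s$.

### 3.4 The wrapper

Fix $L$ and start from $\mathcal S_0=\operatorname{span}\{A\}$. For $k=0,\dots,L-1$, do the following.

1. Average $yx$ over $L^4$ fresh samples. Project the average onto $\mathcal S_k$, and then onto the ball of radius $M$. Call the result $B_k$.
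2. Regard $B_k$ as a rule, whose auxiliary input consists of all fresh samples and random choices used so far. Using one more fresh sample, set $\mathcal S_{k+1}=\mathcal S_k+\mathcal T_L(B_k)$.

The wrapper $W_L$ returns $B_\kappa$, where $\kappa$ is uniform on $\{0,\dots,L-1\}$. Rerunning $B_k$ on modified data means repeating all earlier rounds, including the calls to $A$, with the auxiliary input held fixed.

## 4 Optimal algorithms and the Pareto frontier

In Sections 4.1 and 4.2, $\beta$ is drawn from an arbitrary prior $\pi_n$ on the ball $\{\|\beta\|\le M\}$, and expectations include this draw. Let $\bar\beta=\mathbb E[\beta\mid D]$.

### 4.1 Unimprovable algorithms

**Theorem 2.** Under Assumption 1, an algorithm $A$ is asymptotically matched in each of the following cases.

1. For every fixed $L$, the output $B$ of $W_L$ satisfies $\mathbb E\,\mathrm{err}_R(A)\le\mathbb E\,\mathrm{err}_R(B)+o(1)$.
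2. $\mathbb E\,\mathrm{err}_R(A)\le\mathbb E\,\mathrm{err}_R(\bar\beta)+o(1)$.

In particular, $\mathrm{err}_T(A)\,\mathrm{err}_R(A)\to\sigma^4$ and $(\mathrm{df}_R(A)-\mathrm{df}_F(A))/n\to0$ in probability.

The proof is in Appendix B.2. The first case covers computational optimality. Suppose $A$ runs in polynomial time, and is asymptotically best among polynomial-time algorithms allowed $O(1)$ extra samples. Each $W_L$ is such an algorithm, so $A$ is asymptotically matched. This holds even if $A$ falls far short of the Bayes error, and it requires no description of $A$.

### 4.2 The frontier

**Theorem 3.** Under Assumption 1, suppose that $\mathrm{err}_R(\bar\beta)\to\sigma^2/(1-u)$ in probability, for a constant $0\le u<\min\{\gamma,1\}$. Let $t>\sigma^2(1-\gamma)_+$, and put
$$
R(t)=\frac{\sigma^2}{1-u}+\Gamma(t;u).
$$

1. Every algorithm with $\mathrm{err}_T(A)\to t$ in probability has $\liminf\mathbb E\,\mathrm{err}_R(A)\ge R(t)$.
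2. Some such algorithm has $\mathrm{err}_R(A)\to R(t)$, in probability and in mean.
3. We have $R^*(t,R(t))=\sigma^2/(1-u)$.

Every $u\in(0,\min\{\gamma,1\})$ arises for some $M$ and some sequence of priors.

The proof is in Appendix B.3. The prior affects the whole frontier through the single number $u$. The algorithm in part 2 has $\mathrm{df}_R/n\to\omega((R(t)-t)_+/\sigma^2)$, which expresses the frontier in terms of accuracy and complexity.

Part 3 shows that Corollary 1 is sharp. Applied to the algorithm in part 2, its guarantee equals the Bayes error, and $O(1)$ extra samples do not lower the Bayes error in the limit (Lemma 2).

### 4.3 Removing the extra samples

**Corollary 2.** Under Assumption 1, let $A$ have outputs bounded by a constant. There is a randomized algorithm $B$, using only the same $n$ samples, that is asymptotically matched uniformly over $\|\beta\|\le M$ and satisfies
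$$
\sup_{\|\beta\|\le M}\mathbb E_\beta\big[\mathrm{err}_R(B)+\|A-B\|^2-\mathrm{err}_R(A)\big]\le o(1).
$$

The proof, in Appendix B.4, is a minimax argument and gives no bound on running time.

## 5 Case studies

### 5.1 Interpolators

Let $\gamma>1$. By (2), for $s>0$,
$$
\frac{\varphi_s(u)}s=\sigma^2(1-u)\cdot\frac{1+g}{\gamma+(\gamma-1)g}\cdot\frac{g}{1+(1-u/\gamma)g}.
$$
Both fractions increase with $g$, and $g\to\infty$ as $s\downarrow0$. Writing $R=\sigma^2/(1-u)$, we obtain
$$
\Gamma(0;u)=\frac{\gamma\sigma^4}{(\gamma-1)\{(\gamma-1)R+\sigma^2\}},
$$
and $\Gamma_\eta(0;u)$ converges to this uniformly in $u$. Theorem 1 therefore improves every interpolator by this amount, with $R=\mathrm{err}_R(B)$, up to any desired tolerance. This holds whatever implicit bias selects the interpolator.

### 5.2 Convex regularized least squares

For separable convex penalties, isotropic Gaussian features and i.i.d. signal entries, Patil, Du and Tibshirani (2024) obtain limits of the form
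$$
\mathrm{df}_F/n\to f,\qquad \mathrm{err}_R\to\tau^2,\qquad \mathrm{err}_T\to(1-f)^2\tau^2 .
$$
Suppose that $0<f<1$. The limit of $\mathrm{df}_R/n$ is $\omega((1-(1-f)^2)\tau^2/\sigma^2)$. It equals $f$ exactly when $(1-f)\tau^2=\sigma^2$, which is (1).

With Gaussian noise, a limiting gap between the two degrees of freedom therefore certifies that the estimator can be improved. It fits the training data too little if $\mathrm{df}_R$ is the larger, and too much if $\mathrm{df}_F$ is.

### 5.3 Bayes estimators

Cheng and Barber (2026) show that the expected Bayes training error, given $X$, lies between $\sigma^4/(\sigma^2+\mathsf V_\pi)$ and $\sigma^4/(\sigma^2+\mathsf J_\pi^{-1})$. Here $\mathsf V_\pi$ and $\mathsf J_\pi$ are variance and Fisher information parameters of the prior. Under Assumption 1, Theorem 2 gives
$$
\mathrm{err}_T(\bar\beta)=\frac{\sigma^4}{\sigma^2+\|\bar\beta-\beta\|^2}+o_P(1)
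$$
for every prior on the ball. Optimal prediction thus requires training error far below the noise level precisely when the excess Bayes error is far above it.

## 6 Discussion

In our model, least squares is more than a unit for measuring complexity. An unimprovable algorithm shares its training error, prediction error and both degrees of freedom with one least squares fit. Any other algorithm can be replaced by one that does so, with a quantified gain.

The assumptions matter. We use Gaussian noise to identify the residuals, and we use the feature distribution to build the test directions. We make no claim when $\Sigma$ is unknown. Some restriction on the output is also needed: with atomless features, an unrestricted predictor can be altered at the training points without changing its prediction error. Finally, our proof gives no explicit bound on $K$ in terms of $\eta$, and the wrapper is a theoretical reduction rather than a practical method. A practical version, and an analogue of (1) for classification, would be of interest.

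## A Proofs for Section 3

Throughout, $C$ denotes a constant that does not depend on $n$, the rule or the signal. For vectors in $\mathbb R^n$, put $\langle a,b\rangle_n=a^\top b/n$, with norm $\|\cdot\|_n$. We write $Y\simeq Z$ if $Y-Z\to0$ in probability. We often use the bound $\mathbb E(x^\top a)^4\le C\|a\|^4$ for a feature vector $x$ and a fixed $a$.

### A.1 Proof of Proposition 1

Call a vector $q=q(D,\zeta)$, which may also depend on $\beta$, *stable* if it is bounded by a constant and
$$
\frac1n\sum_{i=1}^n\mathbb E\|q-q^i\|^2\to0,\qquad\text{where } q^i=q(D^i,\zeta).
$$

**Lemma 1.** If $q$ and $\tilde q$ are stable, then
$$
\frac1n\sum_i(x_i^\top q^i)(x_i^\top\tilde q^i)\simeq q^\top\tilde q,\qquad \frac1n\sum_i\varepsilon_i\,x_i^\top q^i\simeq0 .
$$

*Proof.* Let $\xi_i=(x_i^\top q^i)(x_i^\top\tilde q^i)-(q^i)^\top\tilde q^i$. It has bounded second moment, and mean zero given everything except sample $i$.

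For $j\ne i$, define $\xi_i^j$ by replacing sample $j$ in $\xi_i$ with a new independent sample. Since $\xi_i^j$ does not involve sample $j$, we have $\mathbb E[\xi_j\xi_i^j]=0$. The pair formed by $q^i$ and its modification has the law of $(q,q^j)$ and is independent of $x_i$, and likewise for $\tilde q$. Hence
$$
|\mathbb E\xi_i\xi_j|\le C\big(\mathbb E(\xi_i-\xi_i^j)^2\big)^{1/2}\le C\big(\mathbb E\|q-q^j\|^2+\mathbb E\|\tilde q-\tilde q^j\|^2\big)^{1/2}.
$$
Averaging over $i,j$ shows that $n^{-1}\sum_i\xi_i\to0$ in $L^2$. Stability also gives $n^{-1}\sum_i(q^i)^\top\tilde q^i\simeq q^\top\tilde q$. For the second claim, repeat the argument with $\xi_i=\varepsilon_ix_i^\top q^i$. ∎

Now put
$$
h=\beta-B,\qquad h^i=\beta-B^i,\qquad V=\|h\|^2,\qquad c=\frac{\sigma^2}{\sigma^2+V},\qquad c_i=\frac{\sigma^2}{\sigma^2+\|h^i\|^2}.
$$
Then $\|h\|\le2M$, $r-\varepsilon=Xh$, and $e_i=x_i^\top h^i+\varepsilon_i$. Also $\|r\|_n=O_P(1)$ and $\mathbb Ee_i^4\le C$. If $X^\top a\in\mathcal T_L(B)$ for a fixed $L$, and $\|a\|_n=O_P(1)$, the hypothesis gives
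$$
|\langle r-\varepsilon,a\rangle_n|\le\|\Pi_Lh\|\,\lambda_{\max}^{1/2}\,\|a\|_n\simeq0. \tag{4}
$$

**Step 1: $h$ is stable.** The vectors $h$ and $h^\iota=h+(B-B^\iota)$ have the same law. Expanding the squared norm and using (T1),
$$
\mathbb E\|B-B^\iota\|^2=-2\,\mathbb E[h^\top(B-B^\iota)]\le4M\,\mathbb E\|\Pi_1h\|\to0 .
$$

**Step 2: $h$ has no large coordinate.** Let $\tilde\beta=X^\top y/n$. Then
$$
\tilde\beta_j-\beta_j=\beta_j\Big(\frac1n\sum_ix_{ij}^2-1\Big)+\frac1n\sum_ix_{ij}(y_i-x_{ij}\beta_j).
$$
The second moments of the first term sum over $j$ to $O(1/n)$. The second term averages i.i.d. centered variables with bounded fourth moment, so its fourth moments sum to $O(p/n^2)$. Thus $\|\tilde\beta-\beta\|_\infty\simeq0$. If $j$ is the index in (T2), then
$$
\|h\|_\infty\le|h_j|+2\|\tilde\beta-\beta\|_\infty\simeq0 .
$$
By boundedness, $\mathbb E\|h^\iota\|_\infty=\mathbb E\|h\|_\infty\to0$.

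**Step 3: an exchangeable pair.** Put $w_i=\varepsilon_i-c_ie_i$. We claim that for every fixed $\ell$,
$$
\mathbb E\langle w,[r]_\ell\rangle_n\to0. \tag{5}
$$
Condition on $\mathcal G=(\iota,D^\iota,\zeta)$. This fixes $h^\iota$ and the function $\psi=\psi_\ell$, while $(x_\iota,\varepsilon_\iota)$ keeps its law. Write $x=x_\iota$ and $x'=x^{(1)}$, and put $S=x_J^\top h^\iota$ and $S'=(x'_J)^\top h^\iota$. Define
$$
\Phi_x(t)=\mathbb E_{\varepsilon_\iota}\,\psi(x,\,x^\top h^\iota+t+\varepsilon_\iota).
$$
Differentiating the Gaussian density gives $|\Phi_x'|,|\Phi_x''|\le C\ell$, and
$$
\Phi_x'(0)=\sigma^{-2}\,\mathbb E_{\varepsilon_\iota}[\varepsilon_\iota\,\psi(x,e_\iota)].
$$
Given $J$, the pair $(x,x')$ is exchangeable, and $(x'-x)^\top h^\iota=S'-S$. Therefore
$$
\mathbb E[v_{\ell,\alpha}^\top h^\iota\mid\mathcal G]=\mathbb E[S'\psi(x',x^\top h^\iota+\varepsilon_\iota)\mid\mathcal G]=\mathbb E[S\,\Phi_x(S'-S)\mid\mathcal G].
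$$
Still conditioning on $\mathcal G$, we have $\mathbb E[S'\mid x,J]=0$, and
$$
\mathbb E[S\mid x]=\alpha\,x^\top h^\iota,\qquad
\mathbb E[S^2\mid x]=\alpha^2(x^\top h^\iota)^2+\alpha(1-\alpha)\sum_jx_j^2(h^\iota_j)^2 .
$$
The last sum differs from $\|h^\iota\|^2$ by at most $C\|h^\iota\|_\infty$ in $L^2$. Also $\mathbb ES^4\le C(\alpha^2+\|h^\iota\|_\infty^2)$, so
$$
\mathbb E\big[|S|(S'-S)^2\big]\le C(\alpha^{3/2}+\|h^\iota\|_\infty).
$$
A Taylor expansion of $\Phi_x$ at zero now gives
$$
\mathbb E[v_{\ell,\alpha}^\top h^\iota\mid\mathcal G]
=\alpha\,\mathbb E\Big[\psi(x,e_\iota)\Big(x^\top h^\iota-\frac{\|h^\iota\|^2}{\sigma^2}\varepsilon_\iota\Big)\Bigm|\mathcal G\Big]+O\big(\ell\alpha^{3/2}+\ell\|h^\iota\|_\infty\big).
$$
The factor multiplying $\psi$ equals $-w_\iota/c_\iota$, and $\psi(x,e_\iota)=[r_\iota]_\ell$. Multiply by $c_\iota\le1$, which is $\mathcal G$-measurable, and take expectations:
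$$
\alpha\,\big|\mathbb E\langle w,[r]_\ell\rangle_n\big|\le\mathbb E|v_{\ell,\alpha}^\top h^\iota|+C\ell\big(\alpha^{3/2}+\mathbb E\|h^\iota\|_\infty\big).
$$

Given everything except the redrawn coordinates, $v_{\ell,\alpha}$ has mean of norm at most $\ell$, by Bessel's inequality. Its total variance is at most $\ell^2|J|/p$. Thus $\mathbb E\|v_{\ell,\alpha}\|^2\le2\ell^2$. By (T5), for $L\ge\max\{\ell,1/\alpha\}$,
$$
|v_{\ell,\alpha}^\top h^\iota|\le\|v_{\ell,\alpha}\|\,\big(\|\Pi_Lh\|+\|B-B^\iota\|\big).
$$
The expectation of the right side tends to zero by Cauchy–Schwarz and Step 1. Letting $n\to\infty$ and then $\alpha\to0$ proves (5).

**Step 4: the two residual vectors are proportional.** We show that
$$
\|r-ce\|_n\simeq0. \tag{6}
$$
Let $\rho=r-[r]_\ell$ and $\theta_\ell=(\mathbb E(|\varepsilon_1|-\ell)_+^2)^{1/2}$. Whenever $\rho_i\ne0$, we have $[r_i]_\ell=\ell\operatorname{sign}\rho_i$. Hence
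$$
(r_i-\varepsilon_i)\rho_i\ge\rho_i^2-(|\varepsilon_i|-\ell)_+|\rho_i| .
$$
Average over $i$, and apply (4) with (T3). This gives $\|\rho\|_n\le\theta_\ell+o_P(1)$.

Let $\tilde e=(c_ie_i)_i$ and $a=[r]_\ell-\tilde e$. Step 1 and the bound on $\mathbb Ee_i^4$ give $\|\tilde e-ce\|_n\simeq0$. So $\langle r-\varepsilon,a\rangle_n\simeq0$, again by (4) and (T3). Decompose
$$
\|a\|_n^2=\langle[r]_\ell-\varepsilon,a\rangle_n+\langle w,a\rangle_n .
$$
The second term has expectation $o(1)$, by (5) and the identity $\mathbb E[w_\iota e_\iota\mid\mathcal G]=0$. The first term equals $\langle r-\varepsilon,a\rangle_n-\langle\rho,a\rangle_n$, so it is at most $\theta_\ell\|a\|_n+o_P(1)$. For fixed $\ell$, both that term and $\|a\|_n$ are bounded in $L^2$. We may therefore take expectations:
$$
\mathbb E\|a\|_n^2\le\theta_\ell\,\mathbb E\|a\|_n+o(1).
$$
It follows that $\limsup\mathbb E\|a\|_n^2\le\theta_\ell^2$. Since $r-\tilde e=\rho+a$ and $\theta_\ell\to0$ as $\ell\to\infty$, this proves (6).

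**Step 5: errors and degrees of freedom.** Lemma 1 gives $\|e\|_n^2\simeq\sigma^2+V=\sigma^2/c$. By (6), $\mathrm{err}_T(B)\simeq\sigma^2c$. By (4), $\langle\varepsilon,r\rangle_n\simeq\|r\|_n^2$. Hence
$$
\frac{\mathrm{df}_F(B)}n=\frac{\langle\varepsilon,\varepsilon-r\rangle_n}{\sigma^2}\simeq1-c,\qquad
\frac{\mathrm{df}_R(B)}n\simeq\omega(1/c-c)=1-c .
$$

**Step 6: $F_s$ at positive integers.** Fix a positive integer $s$. Write $Q=Q_s$, $g=g(s)$, $q=Qh$ and $m=h^\top Qh$. Let $Q_{-i}=(\hat\Sigma-x_ix_i^\top/n+sI)^{-1}$.

Since $(Q-Q_{-i})h=-Q_{-i}x_i(x_i^\top q)/n$ and $\|x_i\|^2\le n\lambda_{\max}$,
$$
\frac1n\sum_i\|q-Q_{-i}h\|^2\le\frac{\lambda_{\max}^2\|q\|^2}{ns^2}\simeq0 .
$$
The left side is bounded, so its expectation tends to zero. Exchanging samples $i$ and $0$ gives $n^{-1}\sum_i\mathbb E\|q^i-Q_{-i}h^i\|^2\to0$. Together with Step 1, this shows that $q$ is stable.

Write $Xq=f_s+f'$, where $f'_i=x_i^\top Qh^i$. By the Sherman–Morrison formula,
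$$
f'_i=\frac{x_i^\top Q_{-i}h^i}{1+g_i},\qquad g_i=\frac{x_i^\top Q_{-i}x_i}{n}.
$$
Given $Q_{-i}$, the variable $g_i$ has mean $\operatorname{tr}Q_{-i}/n$ and variance $O(1/n)$. Also $|\operatorname{tr}Q_{-i}-\operatorname{tr}Q|\le1/s$. Thus $g_i\to g$ in $L^2$. Since $x_i$ is independent of $(Q_{-i},h^i,q^i)$, the fourth moment bound gives
$$
\frac1n\sum_i\mathbb E\Big(f'_i-\frac{x_i^\top q^i}{1+g}\Big)^2\to0 .
$$
In particular, $\|f_s\|_n=O_P(1)$, so (4) and (T4) give $\langle f_s,Xh\rangle_n\simeq0$. By (6) and Lemma 1,
$$
V-sm=\langle Xq,Xh\rangle_n\simeq\langle f',ce-\varepsilon\rangle_n\simeq\frac{cm}{1+g}.
$$
Put $N=s(1+g)$. Solving for $m$, and using $Vc=\sigma^2(1-c)$, we obtain
$$
V-sm\simeq\frac{\sigma^2(1-c)}{N+c}. \tag{7}
$$

Let $\tilde Q=(XX^\top/n+sI)^{-1}$, so that $X^\top\tilde Q=QX^\top$. Expanding $\varepsilon=r-Xh$ gives
$$
\langle\varepsilon,\tilde Q\varepsilon\rangle_n=F_s(B)/s+(V-sm)-2h^\top QX^\top r/n .
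$$
The last term tends to zero by (T4). Since $\varepsilon$ is independent of $X$, equation (2) gives
$$
s\langle\varepsilon,\tilde Q\varepsilon\rangle_n\simeq\sigma^2s\operatorname{tr}\tilde Q/n\simeq\sigma^2(1-\gamma+sg)=\frac{\sigma^2}{1+g}.
$$
Combine these with (7) and the identity $N+1=\gamma(1+g)/g$:
$$
F_s(B)\simeq\frac{\sigma^2}{1+g}\cdot\frac{c(N+1)}{N+c}=\frac{\sigma^2c}{1+\big(1-(1-c)/\gamma\big)g}.
$$
We have $F_1(B)\le\mathrm{err}_T(B)\simeq\sigma^2c$, and $c$ is bounded away from zero. The last display therefore forces $1-c\le\gamma+o_P(1)$. Thus $u(B)\simeq1-c$ and $F_s(B)\simeq\varphi_s(u(B))$. With Step 5, this proves everything in Definition 1 except uniformity in $s$.

**Step 7: all $s$.** Write $F_s(B)=\int s(\lambda+s)^{-1}d\mu_n(\lambda)$, where $\mu_n$ is a positive measure on $[0,\lambda_{\max}]$ of mass $\mathrm{err}_T(B)$. Any subsequence has a further subsequence along which the limits above hold almost surely, for all positive integers $s$ at once. Fix such an outcome, and take any joint limit point $(\mu,u)$ of $(\mu_n,u(B))$. The function
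$$
\big(1+(1-u/\gamma)g(s)\big)\int\frac{s\,d\mu(\lambda)}{\lambda+s}-\sigma^2(1-u)
$$
is analytic on the Riemann sphere minus $[-\lambda_+,0]$. It vanishes at the positive integers, which accumulate at infinity. Hence it vanishes identically.

For $s\in\Lambda_\eta$, the functions $\lambda\mapsto s/(\lambda+s)$ are uniformly bounded and equicontinuous on $[0,\lambda_++\eta/2]$. On $\Lambda_\eta$ the function $g$ is bounded, and $1+(1-u/\gamma)g\ge1/(1+\sqrt\gamma)$. Therefore $F_s(B)-\varphi_s(u(B))\to0$ uniformly on $\Lambda_\eta$. ∎

### A.2 Proof of Theorem 1

Proposition 1 has the following uniform form. For every $\delta>0$, there are $L_0$, $n_0$ and $\theta>0$ such that, for all $n\ge n_0$ and all rules and signals,
$$
\mathbb E\|\Pi_{L_0}(\beta-B)\|^2\le\theta\quad\Longrightarrow\quad\mathbb P(B\text{ is not }\delta\text{-matched})\le\delta. \tag{8}
$$
Otherwise, take a counterexample with $L_0=j$ and $\theta=1/j$ for each $j$, at increasing sample sizes. Since the test spaces are nested, this sequence contradicts the proposition.

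Let $P_k$ be the projection onto $\mathcal S_k$, which has dimension at most $10L^3$. A fresh sample satisfies $\mathbb E[yx]=\beta$, and $\operatorname{Var}(y\,x^\top v)\le C$ for every unit vector $v$. Projection onto the ball preserves $\mathcal S_k$ and does not increase the distance to $P_k\beta$. So
$$
\mathbb E\|B_k-P_k\beta\|^2\le C/L. \tag{9}
$$
The spaces $\mathcal S_k$ are nested and $B_k\in\mathcal S_k$. Hence
$$
\|P_{k+1}(\beta-B_k)\|^2=\|P_{k+1}\beta\|^2-\|P_k\beta\|^2+\|P_k\beta-B_k\|^2 .
$$
Averaging over $k$, the first two terms telescope, and
$$
\frac1L\sum_{k=0}^{L-1}\mathbb E\|P_{k+1}(\beta-B_k)\|^2\le\frac{M^2+C}{L}.
$$
For $L\ge L_0$ we have $\mathcal T_{L_0}(B_k)\subseteq\mathcal S_{k+1}$. So the hypothesis of (8) fails for at most a fraction $C/(L\theta)$ of the rounds. For $n\ge n_0$, the output $B=B_\kappa$ therefore satisfies
$$
\mathbb P(B\text{ is not }\delta\text{-matched})\le\delta+\frac{C}{L\theta}. \tag{10}
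$$

Since $A$ and $B$ both lie in $\mathcal S_\kappa$, for every $\eta\in(0,1]$,
$$
\begin{aligned}
\mathrm{err}_R(A)-\mathrm{err}_R(B)&=\|A-B\|^2+2(P_\kappa\beta-B)^\top(B-A)\\
&\ge(1-\eta)\|A-B\|^2-\eta^{-1}\|P_\kappa\beta-B\|^2 .
\end{aligned} \tag{11}
$$

Take $\delta=\eta^2/3$, and then take $L$ large. By (9)–(11) and Markov's inequality, with probability at least $1-\eta$, the output is $\eta^2$-matched and satisfies claim 2. This includes claim 1. On that event, (3) gives claim 3, because $|s|\ge\eta$ on $\Lambda_\eta$. The bound in expectation follows from (9) and the case $\eta=1$ of (11).

The wrapper uses $L(L^4+1)$ extra samples. Computing $(\mathcal S_{k+1},B_{k+1})$ takes at most $1+n+pL^2$ computations of $(\mathcal S_k,B_k)$, and $O_L(n^3)$ other operations. The total cost is $O_L(n^{L+3})$. ∎

### A.3 Proof of Corollary 1

The function $\Gamma_\eta$ is $1/\eta$-Lipschitz in $t$. By Theorem 1, with probability at least $1-\eta-o(1)$, the output is $\eta$-matched and $u(B)$ lies in
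$$
E_\eta=\Big\{u\in U:\ \frac{\sigma^2}{1-u}+(1-\eta)\Gamma_\eta(t;u)\le R+4\eta\Big\}.
$$
These sets are nonempty and compact. As $\eta\downarrow0$, they decrease to the set of $u$ in the definition of $R^*$. Their maxima converge to its maximum, which proves the bound.

If $R^*=R$, then some $u$ has $\sigma^2/(1-u)=R$ and $\Gamma(t;u)=0$. This means that $t=\sigma^2(1-u)$, and so $tR=\sigma^4$. ∎

## B Proofs for Section 4

### B.1 The value of one more sample

Let $\mathcal R_n(\pi)$ be the Bayes prediction risk from $n$ samples in dimension $p$.

**Lemma 2.** As $n\to\infty$, $\mathcal R_n(\pi)-\mathcal R_{n+1}(\pi)\to0$, uniformly over $p$ and over priors $\pi$ on the ball of radius $M$.

*Proof.* Rescale so that $\sigma=1$, and take $m=n+2$ samples. Let $z=X\beta$, $\hat z=\mathbb E[z\mid X,y]$ and $H=\operatorname{Cov}(z\mid X,y)$. Given $X$, the vector $z$ is bounded. So $\hat z$ is smooth in $y$ with bounded derivatives, and its Jacobian is $H$. Two Gaussian integrations by parts give
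$$
\mathbb E\big[(\|\varepsilon\|^2-m)\|z-\hat z\|^2\big]=2\,\mathbb E\|H\|_F^2+2\,\mathbb E\Big[(\hat z-z)^\top\sum_i\partial_{y_i}^2\hat z\Big]=2\,\mathbb E\|H\|_F^2 .
$$
This is a form of the identity for the derivative of the minimum mean squared error (Guo et al., 2011). Since $z-\hat z=\mathbb E[\varepsilon\mid X,y]-\varepsilon$, Cauchy–Schwarz bounds the left side by $Cm^{3/2}$. By exchangeability, $\mathbb EH_{12}^2\le C/\sqrt n$.

Let $\mu$ be the law of $(z_1,z_2)$ given $X,y_3,\dots,y_m$. Let $q$ be the corresponding density of $(y_1,y_2)$, and define
$$
\mathcal I(\mu)=\int(\partial_1\partial_2\log q)^2\,q,\qquad G(\mu)=\operatorname{Var}_\mu\big(\mathbb E_\mu[z_2\mid y_1]\big).
$$
We have $H_{12}=\partial_1\partial_2\log q(y_1,y_2)$, so $\mathbb E\,\mathcal I(\mu)\le C/\sqrt n$. Since $x_2$ is isotropic, $\mathbb EG(\mu)$ is the mean squared change in the posterior mean of $\beta$ when sample 1 is added to samples $3,\dots,m$. Thus $\mathbb EG(\mu)=\mathcal R_n-\mathcal R_{n+1}$.

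We claim that $G(\mu_k)\to0$ for any laws $\mu_k$ with bounded fourth moments and $\mathcal I(\mu_k)\to0$. Pass to a weakly convergent subsequence, with limit $\mu_\infty$. The densities $q_k$ and their derivatives converge pointwise, so Fatou's lemma gives $\mathcal I(\mu_\infty)=0$. The limiting density therefore factorizes, and $\mathbb E_{\mu_\infty}[z_2\mid y_1]=\mathbb E_{\mu_\infty}[y_2\mid y_1]$ is a constant $f$.

The functions $f_k(y_1)=\mathbb E_{\mu_k}[z_2\mid y_1]$ converge pointwise to $f$, and the densities of $y_1$ converge in $L^1$ by Scheffé's lemma. So $f_k(y_1)\to f$ in probability under $\mu_k$. The fourth moment bound upgrades this to convergence in mean square, which proves the claim.

Consequently, for all $a,\eta>0$ there is $\theta>0$ such that $G(\mu)\le\eta$ whenever $\int\|z\|^4d\mu\le a$ and $\mathcal I(\mu)\le\theta$. Since $\mathbb EG(\mu)^2\le\mathbb E\int\|z\|^4d\mu\le C$,
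$$
\mathbb EG(\mu)\le\eta+C\Big(\frac1a+\frac1{\theta\sqrt n}\Big)^{1/2}.
$$
Let $n\to\infty$, and then $a\to\infty$ and $\eta\to0$. ∎

### B.2 Proof of Theorem 2

The wrapper $W_L$ uses a fixed number of extra samples. By Lemma 2, its output has risk at least $\mathcal R_n(\pi_n)-o(1)$. Thus case 2 reduces to case 1.

In case 1, equations (9) and (11), with $\eta=1/2$, give
$$
\limsup_n\mathbb E\|A-B\|^2\le C/L .
$$
Fix $\eta>0$, and restrict to the event that $\lambda_{\max}\le\lambda_++\eta/2$ and $\|\varepsilon\|_n\le2\sigma$. Its probability tends to one. On this event, all five quantities in Definition 1 are Lipschitz in $b$ on $\{\|b\|\le M+1\}$, with a constant independent of $n$. So, for small enough $\delta$, the vector $A$ is $\eta$-matched whenever $B$ is $\delta$-matched and $\|A-B\|\le\delta$.

The bound (10) is uniform in $\beta$, so it holds under any prior. Hence
$$
\limsup_n\mathbb P(A\text{ is not }\eta\text{-matched})\le\delta+\frac C{L\theta}+\frac{C}{L\delta^2}.
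$$
Let $L\to\infty$, and then $\delta\to0$. Finally, $\mathbb E\,\mathrm{err}_R(A)$ is bounded for large $n$, so the product of the two errors tends to $\sigma^4$. ∎

### B.3 Proof of Theorem 3

**Lower bound.** For any algorithm,
$$
\mathbb E\,\mathrm{err}_R(A)=\mathbb E\,\mathrm{err}_R(\bar\beta)+\mathbb E\|A-\bar\beta\|^2. \tag{12}
$$
By Theorem 2 and (3), for each real $s\notin[-\lambda_+,0]$,
$$
\|A-\bar\beta\|^2\ge\frac{\varphi_s(u)-t}{s}-o_P(1).
$$
The left side is nonnegative, so we may take expectations, and then the supremum over $s$.

**Attainment.** Let $\Delta_s=Q_sX^\top(y-X\bar\beta)/n$, set to zero if the inverse does not exist. With probability tending to one,
$$
\|\Delta_s\|^2=\partial_sF_s(\bar\beta),\qquad \mathrm{err}_T(\bar\beta+\Delta_s)=F_s(\bar\beta)-s\,\partial_sF_s(\bar\beta).
$$
As a minimum or maximum of affine functions of $s$, the function $F_s$ is concave for $s>0$ and convex for $s<-\lambda_{\max}$. Its derivative therefore converges to $\partial_s\varphi_s(u)$. So the training error converges to $t(s)=\varphi_s-s\,\partial_s\varphi_s$, and $\|\Delta_s\|^2$ converges to $(\varphi_s-t(s))/s$. This limit is at most $\Gamma(t(s);u)$ by definition, and at least $\Gamma(t(s);u)$ by (3).

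The function $t(s)$ is continuous, and tends to $\sigma^2(1-u)$ as $s\to\pm\infty$. As $s\downarrow0$, we have $t(s)\le\varphi_s\to\sigma^2(1-\gamma)_+$. As $s\uparrow-\lambda_+$, we have $g'(s)\to-\infty$; since $u<\gamma$, this gives $t(s)\to\infty$. Thus every $t$ in the statement is attained, with $\Delta=0$ when $t=\sigma^2(1-u)$.

Project $\Delta_s$ onto a ball of large fixed radius, which does not change these limits, and put $A=\bar\beta+\Delta_s$. It remains to check that $(\beta-\bar\beta)^\top\Delta_s\simeq0$. Let $P$ be the projection onto the span of $\bar\beta$ and $\Delta_s$. As in (9), $K$ fresh samples estimate $P\beta$ with mean squared error at most $C/K$. Therefore
$$
\mathbb E\|P(\beta-\bar\beta)\|^2\le\mathcal R_n-\mathcal R_{n+K}+C/K .
$$
By Lemma 2, and since $K$ is arbitrary, the left side tends to zero. So $\mathrm{err}_R(A)\to R(t)$ in probability, and in mean by boundedness.

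**The value of $R^*$.** Put $d=1+(1-u/\gamma)g$. By (2),
$$
\frac{\partial}{\partial u}\Big(\frac{\sigma^2}{1-u}+\frac{\varphi_s(u)-t}{s}\Big)=\sigma^2\Big(\frac1{(1-u)^2}-\frac{g(1+g)}{\gamma d^2}\Big).
$$
This is positive when $-1<g<0$. When $s>0$, we have $1+g-g/\gamma>0$, which gives $d>(1-u)g/\gamma$ and $d\ge(1-u)(1+g)$. So the derivative is again positive. Apply this at the $s$ that attains $\Gamma(t;u)$. It shows that no larger $u$ is feasible in the definition of $R^*(t,R(t))$. When $t=\sigma^2(1-u)$, the same conclusion follows from $\Gamma\ge0$.

**Existence of priors.** Fix $s>0$, and take $\beta\sim N(0,\sigma^2I/(ns))$. The posterior is Gaussian with covariance $\sigma^2Q_s/n$, so $\|\beta-\bar\beta\|^2\to\sigma^2g(s)$ in probability. Now condition the prior on $\|\beta\|\le M$, where $M^2>\gamma\sigma^2/s$. This event has probability tending to one, and the posterior mean changes by at most
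$$
\mathbb E\big[(\|\beta\|+M)\,1\{\|\beta\|>M\}\mid D\big]\simeq0 .
$$
Thus $u=g(s)/(1+g(s))$, which ranges over $(0,\min\{\gamma,1\})$ as $s$ varies. ∎

### B.4 Proof of Corollary 2

Fix $\eta\in(0,1/2)$ and a finite $1/n$-net of the ball. Consider randomized algorithms $B$ that take values in the ball and have access to the seed of $A$. An opponent chooses a point $\beta$ of the net and one of two bounded payoffs:
$$
2\,\mathbb E_\beta[(B-\beta)^\top(B-A)]\qquad\text{or}\qquad\mathbb P_\beta(B\text{ is not }\eta\text{-matched}).
$$
The first payoff is the expectation in the corollary.

A mixed strategy of the opponent determines priors $\pi^{(1)}$ and $\pi^{(2)}$ for the two payoffs. Respond with the posterior mean for $(1-\eta)\pi^{(1)}+\eta\pi^{(2)}$. Its first payoff averages to zero under this mixture, and hence to at most $C\eta$ under $\pi^{(1)}$. Its second payoff averages to $o(1)/\eta$ under $\pi^{(2)}$. The $o(1)$ is uniform, because Theorem 2 holds for every sequence of priors.

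By randomization, the achievable payoff vectors form a bounded convex subset of a finite-dimensional space. The separating hyperplane theorem therefore gives a single $B$ whose payoffs are all at most $C\eta+o(1)$.

Moving $\beta$ by at most $1/n$ changes the law of $D$ by $O(n^{-1/2})$ in total variation. For large $n$, a vector that is $\eta$-matched for the net point is also $2\eta$-matched for the moved point. The bounds thus extend to the whole ball. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎
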